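# Speed Limits for Proper Variants of Gaussian Mean Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mode-seeking iteration is proper if it always has the same limit as the gradient flow. We ask how fast such an iteration can be on Gaussian kernel density estimates with a common bandwidth and arbitrary positive weights, when each update sees only the current point and the derivatives there up to order $r$. In one dimension we construct, for every $r$, a proper rule that is at least as close to the limit as every other proper rule of that order, for all data, all initial points, and all iteration counts. For $r=1,2$ this rule is mean shift itself. For $r=2k-1,2k$ it converges to nondegenerate modes with order $2k-1$. We also identify the fastest deterministic one-dimensional algorithm that uses past values and first derivatives and never overshoots; on $n$ samples it terminates within $n$ steps. In two or more dimensions, no rule of finite order is proper. If one only asks that the density never decrease along a step, then in every dimension third derivatives are necessary and sufficient for superlinear convergence at all nondegenerate modes.

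**Index Terms**—Mean shift algorithm, mode clustering, proper dynamical system, Gauss quadrature, optimal iteration

## 1 INTRODUCTION

The mean shift (MS) algorithm [1], [2], [3] climbs a kernel density estimate (KDE) by repeatedly replacing a point with a weighted average of the samples. In mode clustering, points are grouped by their limits, so it matters which mode is reached. The one-dimensional problem with nonuniform weights also arises in modal regression [4].

Yamasaki and Tanaka [5] call an iteration *proper* if its limit always coincides with that of the gradient flow. For the Gaussian kernel, they showed that the KDE increases along every segment from the current point into a certain *ascent ball*, and deduced that the one-dimensional MS algorithm is proper. Their examples show that properness can be lost by lengthening the step or by passing to two dimensions. This suggests a question: *what is the fastest proper iteration?*

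The Gaussian MS algorithm generally converges only linearly, with a ratio that can be close to one [6]. Rates for wider classes of kernels and for degenerate limits are given in [7]. Known accelerations include quasi-Newton steps [8], switching to Newton's method [9], and overrelaxation [5]. They do not guarantee the destination, and some clustering error is usually accepted in exchange for speed [10]. The agreement of hill-climbing methods with the gradient flow established in [11] is asymptotic, as the step size or bandwidth tends to zero. We know of no earlier bound on the speed of all proper iterations.

In this paper we answer the question for the Gaussian kernel and for rules that use finitely many derivatives at the current point (see Table 1). In one dimension, the fastest rule fits a mixture of $k$ Gaussians to the available derivatives and climbs that mixture. The case $k=1$ is the MS algorithm, and the second derivative does not allow any improvement on it. The third derivative allows cubic convergence with unchanged clusters. In higher dimensions, every rule of finite order fails to be proper.

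As in [5], the weights are arbitrary positive numbers. Our rules are not told the sample size, the range of the samples, or the total weight; Proposition 1 and Remark 1 discuss the effect of knowing the total weight. Speed is measured in iterations, in exact arithmetic.

**TABLE 1.** Main results for Gaussian KDEs. "Ascending" means that the KDE is non-decreasing along each step.

| Dimension | Information | Requirement | Result |
|---|---|---|---|
| $1$ | derivatives up to order $r$ | proper | fastest rule and its rate (Theorems 1, 2) |
| $\ge2$ | any finite order | proper | impossible (Theorem 3) |
| any | order $2$ or $3$ | ascending | linear barrier at order $2$, quadratic rate at order $3$ (Theorem 4) |
| $1$ | past values and first derivatives | no overshoot | fastest deterministic algorithm (Theorem 5) |

Several ideas come from earlier work. The MS algorithm is known to maximize a lower bound of the KDE [6], [12], and higher-order bound optimization is studied in general in [13]. Our lower bounds are the principal representations of Markov and Krein [14]; the oscillation of moment-matched mixtures is treated in [15]. Taking the longest step that the available information shows to be safe is an idea from the work of Kahan [16] and Foster [17] on Laguerre's method for real-rooted polynomials. What we add is a comparison of the *derivatives* of these lower bounds, which yields optimality along whole sequences, together with constructions that limit every proper rule, including rules that might overshoot and return.

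Section 2 defines the rules, and Section 3 proves their optimality and the impossibility theorem. Section 4 treats acceleration in general dimension and acceleration with memory. Section 5 concludes.

## 2 MEAN SHIFT AND ITS HIGHER-ORDER VARIANTS

### 2.1 Mean Shift and Proper Rules

We scale the bandwidth to one and write $K(x)=e^{-\|x\|^2/2}$. A *KDE* is a function
$$p(x)=\sum_{i=1}^n w_iK(x-x_i),$$
with distinct samples $x_i\in\mathbb R^d$ and weights $w_i>0$. Its total weight is $W=\sum_iw_i$. Its *local measure* at $x$ is the probability measure $\mu_x$ with mass $w_iK(x-x_i)/p(x)$ at $x_i-x$. Then
$$p(x+s)=p(x)K(s)\int e^{s\cdot z}\,d\mu_x(z).\tag{1}$$
Conversely, any positive value $p(x)$ and any finitely supported probability measure define a KDE through (1). Two KDEs have the same derivatives of orders $0,\dots,r$ at $x$ exactly when their values at $x$ agree and their local measures have the same moments up to degree $r$. We then say that they *agree to order $r$* at $x$.

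The MS function $m=\nabla p/p$ is the mean of $\mu_x$, and the MS update is $x\mapsto x+m(x)$. If $\Sigma(x)$ denotes the covariance of $\mu_x$, then
$$\nabla m(x)=\Sigma(x)-I.\tag{2}$$
The ascent ball of [5] is
$$\mathcal A(x)=\{y:(y-x)\cdot(y-x-m(x))\le0\}.$$

Let $y^*(p,x)$ be the limit of the gradient flow of $p$ started at $x$. It exists because bounded gradient trajectories of analytic functions converge [18]. The flow of $m$ has the same trajectories and limits. For $d=1$, the point $y^*(p,x)$ is the first stationary point uphill from $x$.

**Definition 1.** A *rule of order $r$* assigns a point $\Phi(p,x)$ to each KDE $p$ and point $x$, with $\Phi(p,x)=\Phi(\tilde p,x)$ whenever $p$ and $\tilde p$ agree to order $r$ at $x$. For fixed $p$, write $\Phi^t$ for its $t$-th iterate. The rule is *proper* if $\Phi^t(x)\to y^*(p,x)$ for all $p$ and $x$. It is *ascending* if $p$ is always non-decreasing along the segment from $x$ to $\Phi(p,x)$.

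No continuity is assumed. Every proper rule satisfies
$$y^*(p,\Phi(p,x))=y^*(p,x).\tag{3}$$

### 2.2 Higher-Order Variants

Let $d=1$. We use two classical facts.

- *Descartes' rule* [19, Part V]. A nonzero sum $\sum_jc_je^{z_jy}$ with $z_1<z_2<\cdots$ has at most as many real zeros, counted with multiplicity, as $(c_j)$ has sign changes. The same therefore holds for $\sum_jc_jK(y-z_j)$.
- *Principal representation* [14, Ch. II]. Take a Chebyshev system of $2k$ functions on a compact interval, and a finitely supported positive measure with at least $k$ interior atoms. There is a positive measure with exactly $k$ atoms that gives these functions the same integrals.

Let $A=(a_1\le\dots\le a_{2k})$ be a list of real numbers. The functions $z^je^{az}$, with $a\in A$ and $0\le j<$ (multiplicity of $a$), form a Chebyshev system [19, Part V]. If $n>k$, apply the second fact to $\sum_iw_iK(x_i)\delta_{x_i}$. This gives a KDE $q_A$ with $k$ samples such that $p-q_A$ vanishes on $A$, with multiplicities. If $n\le k$, put $q_A=p$.

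By Descartes' rule, $q_A$ is the only KDE with at most $k$ samples that interpolates $p$ on $A$. It is thus determined by the $2k$ interpolated numbers. We call it the *surrogate* and denote its largest sample by $z_A$. Note that $q_A'<0$ on $(z_A,\infty)$.

For $A=(x,\dots,x)$ we write $q_{x,k}$. Its local measure at $x$ is the $k$-point Gauss quadrature of $\mu_x$, whose nodes lie in the convex hull of the support of $\mu_x$. By (1),
$$p(x+s)-q_{x,k}(x+s)=p(x)K(s)\Big[h_k(x)\frac{s^{2k}}{(2k)!}+O(s^{2k+1})\Big].\tag{4}$$
Here $h_k(x)$ is the quadrature error for $z^{2k}$. It equals the minimum of $\int\pi^2d\mu_x$ over monic polynomials $\pi$ of degree $k$. It is continuous in $x$, and it is positive exactly when $n>k$.

**Definition 2 (MS rule of order $r$).** Let $r\ge1$, $k=\lceil r/2\rceil$, and $q=q_{x,k}$. If $p'(x)>0$, set
$$T_r(x)=\begin{cases}\min\{y>x:q'(y)=0\}&\text{if $r$ is odd or $n\le k$},\\ \inf\{y>x:q'(y)<0\}&\text{if $r$ is even and $n>k$}.\end{cases}$$
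Use the mirror image of this definition if $p'(x)<0$, and set $T_r(x)=x$ if $p'(x)=0$.

By (4), the derivative of order $2k$ reveals whether $n>k$, so $T_r$ has order $r$. The rules $T_{2k-1}$ and $T_{2k}$ differ only when the surrogate has a stationary inflection point.

For $k=1$ the surrogate is one Gaussian centered at $x+m(x)$. Hence $T_1=T_2$ is the MS update. For $k=2$ and $n\ge2$, let $\sigma^2$ and $\kappa$ be the second and third central moments of $\mu_x$, and put $g=\kappa/(2\sigma^2)$ and $\rho=\sqrt{\sigma^2+g^2}$. The quadrature has nodes $m+g\pm\rho$ with masses $(1\mp g/\rho)/2$. The step $T_3(x)-x$ is therefore the first root, in the direction of $m$, of
$$s=m+\frac{\sigma^2}{\rho\coth(\rho s)-g}.$$
Dropping the last term gives the MS step, and linearizing it gives the Newton step $m/(1-\sigma^2)$. The coefficients use the same $n$ kernel evaluations as one MS step.

## 3 OPTIMALITY AND LIMITS OF PROPER RULES

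### 3.1 Properties of the Surrogates

Throughout this subsection $d=1$, and zeros are counted with multiplicity.

**Lemma 1.** *Let $f(y)=\sum_jc_jK(y-z_j)$ with $z_1<z_2<\cdots$. Assume that the coefficients have $N\ge1$ sign changes, that the last is positive, and that $f$ has $N$ zeros in $(-\infty,x]$. Let $z$ be the largest $z_j$ with $c_j<0$. Then $f$ has no other zeros, $f>0$ on $(x,\infty)$, and $f'>0$ on $(x,z]$.*

*Proof:* The first two claims follow from Descartes' rule. Put $F=e^{y^2/2}f$ and $G=F'-zF=e^{zy}(e^{-zy}F)'$. The coefficients of the exponential sum $G$ have the signs of $(z_j-z)c_j$. They have at most $N-1$ sign changes, and the last is positive. By Rolle's theorem, $G$ has $N-1$ zeros in $(-\infty,x]$. Hence $G>0$ on $(x,\infty)$. The last claim follows from $e^{y^2/2}f'=G+(z-y)F$. ∎

**Lemma 2.** *Assume $n>k$, and let $A,B$ be lists of length $2k$.*

*(a) The zeros of $p-q_A$ are exactly the entries of $A$. Moreover, $p>q_A$ on $(a_{2k},\infty)$ and $p'>q_A'$ on $(a_{2k},z_A]$.*

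*(b) If $a_i\le b_i$ for all $i$, then $z_A\le z_B$ and $q_B'\ge q_A'$ on $(b_{2k},z_A]$.*

*(c) If all multiplicities in $A$ are even, then $q_A\le p$ on $\mathbb R$, and for $y\ge a_{2k}$,*
$$|p'(y)-q_A'(y)|\le C_kW\prod_{i=1}^{2k-1}(y-a_i),\qquad C_k=\frac{2^{2-k}}{(k-1)!}.$$

*Note.* The sign pattern of $p-q_A$ is classical [14], [15].

*Proof:* (a) The nonzero function $p-q_A$ has $2k$ zeros, so its coefficients have at least $2k$ sign changes. At most $k$ coefficients are negative. Hence there are exactly $2k$ sign changes, every sample of $q_A$ carries a negative coefficient, and the last coefficient is positive. Apply Lemma 1.

(b) We can pass from $A$ to $B$ one entry at a time, starting with the largest. It therefore suffices to treat the replacement of one entry $a$ by $b>a$. Let $\omega$ be the monic polynomial whose roots are the $2k-1$ other entries. By (a),
$$p-q_A=\omega(y)(y-a)P_A(y),\qquad p-q_B=\omega(y)(y-b)P_B(y),$$
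with $P_A,P_B$ continuous and positive. For $f=q_B-q_A$, the quotient $f/\omega=(y-a)P_A-(y-b)P_B$ is positive at $b$. In particular, $f\not\equiv0$.

Now $f$ has at most $2k$ terms and at least $2k-1$ zeros. So it has exactly $2k$ terms with alternating signs, and no further zeros. Thus $f/\omega>0$ everywhere, and the last coefficient of $f$ is positive. This gives $z_B>z_A$, and Lemma 1 gives $f'>0$ on $(b_{2k},z_A]$.

(c) By (a), $p-q_A$ never changes sign, so $q_A\le p$. Integration shows that $q_A$ has total weight less than $W$. Since $K(y)=\mathbb E\,e^{\mathrm i\xi y}$ for a standard normal $\xi$, we have $|K^{(2k)}|\le(2k-1)!!$. Thus $|(p-q_A)^{(2k)}|\le2W(2k-1)!!$. Rolle's theorem gives $2k-1$ zeros $\xi_i\in[a_i,a_{i+1}]$ of $(p-q_A)'$. The remainder formula for polynomial interpolation at these zeros gives the bound with constant $2(2k-1)!!/(2k-1)!=C_k$. ∎

### 3.2 KDEs That a Rule Cannot Distinguish

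The next lemma, valid in any dimension, makes a KDE arbitrarily large beyond a chosen hyperplane without changing what a rule sees.

**Lemma 3.** *Assume that no nonzero polynomial of degree at most $r$ vanishes at all samples of $p$. Fix a point $x$, a unit vector $u$, and $s>0$, and put $\ell(y)=u\cdot(y-x)$. For all large $R$ there is a KDE*
$$p_R(y)=\bar p_R(y)+p(x)K(y-x)e^{R(\ell(y)-s)}\tag{5}$$
*that agrees with $p$ to order $r$ at $x$. Here $\bar p_R$ has the samples of $p$, and its weights tend to those of $p$ as $R\to\infty$.*

*In particular, $p_R\to p$ and $\nabla p_R\to\nabla p$ uniformly on compact subsets of $\{\ell<s\}$, while $p_R\to\infty$ uniformly on compact subsets of $\{\ell>s\}$.*

*Proof:* Evaluations at the atoms of $\mu_x$ span the dual of the space of polynomials of degree at most $r$. Hence there is a signed measure $\lambda_R$ on these atoms, of total variation $O(R^re^{-sR})$, with the same moments up to degree $r$ as $e^{-sR}\delta_{Ru}$. For large $R$, the measure $\mu_x-\lambda_R+e^{-sR}\delta_{Ru}$ is a probability measure. Insert it in (1). ∎

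The following lemma is proved in the Appendix.

**Lemma 4.** *Let $d=1$, $n>k$, $b>0$, and $\delta>0$. There is a KDE $p_1$ with at least $2k+1$ samples that agrees with $p$ to order $2k$ at $0$ and satisfies $|p_1'(b)-q_{0,k}'(b)|<\delta$.*

### 3.3 The Fastest Proper Rule in One Dimension

**Theorem 1.** *Let $d=1$ and $r\ge1$. The rule $T_r$ is proper and ascending. If $\Phi$ is any proper rule of order $r$, then for every KDE $p$, every $y_0$, and every $t\ge0$,*
$$|T_r^t(y_0)-y^*|\le|\Phi^t(y_0)-y^*|,\qquad y^*=y^*(p,y_0).\tag{6}$$

*Proof:* Put $k=\lceil r/2\rceil$. If $n\le k$ or $p'(y_0)=0$, then $T_r(y_0)=y^*$ and there is nothing to prove. By symmetry, assume $n>k$ and $p'(y_0)>0$. Let $x\in[y_0,y^*)$ and $q=q_{x,k}$.

*Step 1: $T_r$ is proper and ascending.* The point $T_r(x)$ does not exceed the largest sample of $q$. Lemma 2(a) therefore gives $p'>q'\ge0$ on $(x,T_r(x)]$. So the step is ascending and $T_r(x)<y^*$.

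By (2) applied to $q$, the function $y+q'(y)/q(y)$ is non-decreasing. Hence $q'>0$ on $[x,x+m(x))$, and
$$x+m(x)\le T_r(x)<y^*.$$
The iterates thus increase to a point of $[y_0,y^*]$ at which $m$ vanishes. That point is $y^*$.

*Step 2: $T_r$ is non-decreasing on $[y_0,y^*)$.* Let $x<\tilde x<y^*$. If $\tilde x\ge T_r(x)$, then $T_r(\tilde x)\ge T_r(x)$ trivially. Otherwise Lemma 2(b) gives $q_{\tilde x,k}'\ge q'$ on $(\tilde x,T_r(x))$. On this interval $q'$ is positive for odd $r$ and nonnegative for even $r$. In both cases Definition 2 gives $T_r(\tilde x)\ge T_r(x)$.

*Step 3: $x\le\Phi(p,x)\le T_r(x)$.* Translate so that $x=0$, and suppose that $y=\Phi(p,0)$ lies outside $[0,T_r(0)]$. We contradict (3) by finding a KDE $\tilde p$ that agrees with $p$ to order $r$ at $0$ and has $y^*(\tilde p,y)\ne y^*(\tilde p,0)$. This inequality holds whenever the closed segment between $0$ and $y$ contains points $b<c$ with $\tilde p'(b)<0<\tilde p'(c)$. There are three cases.

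- Suppose $y<0$. Take any $p_1$ from Lemma 4, and apply Lemma 3 to it with $u=-1$ and $0<s<|y|$. For large $R$, the resulting $\tilde p$ has $\tilde p(y)>\tilde p(0)$. This supplies $b\in(y,0)$, and we take $c=0$.
- Suppose $y>T_r(0)$ and $q'(b)<0$ for some $b\in(0,y)$. Lemma 4 gives $p_1$ with $p_1'(b)<0$. Apply Lemma 3 to it with $u=1$ and $b<s<y$. For large $R$ we have $\tilde p'(b)<0$ and $\tilde p(y)>\tilde p(b)$. This supplies $c\in(b,y)$.
- Suppose $y>T_r(0)$ and $q'\ge0$ on $[0,y]$. Then $r$ is odd, so $q$ agrees with $p$ to order $r$ at $0$. Take $\tilde p=q$, for which $y^*(q,y)\ge y>T_r(0)=y^*(q,0)$.

Steps 2 and 3 give, by induction, $y_0\le\Phi^t(y_0)\le T_r^t(y_0)<y^*$. This proves (6). ∎

**Corollary 1.** *For $d=1$, no proper rule that uses only $x,p(x),p'(x),p''(x)$ is closer to the limit than the MS algorithm, for any KDE, any initial point, and any number of iterations.*

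**Theorem 2.** *Let $d=1$, $k=\lceil r/2\rceil$, $y_t=T_r^t(y_0)$, and $\varepsilon_t=|y_t-y^*|$. For every KDE and every $N\ge1$,*
$$\min_{1\le t\le N}|p'(y_t)|\le C_kW(\varepsilon_0/N)^{2k-1}.$$
*If moreover $n>k\ge2$, $y_0\ne y^*$, and $p''(y^*)<0$, then*
$$\lim_{t\to\infty}\frac{\varepsilon_{t+1}}{\varepsilon_t^{2k-1}}=\frac{h_k(y^*)}{(2k-1)!\,(1-\Sigma(y^*))}>0.$$

*Proof:* We may assume $n>k$ and $p'(y_0)>0$. Put $s_t=y_{t+1}-y_t$. The surrogate at $y_t$ is stationary at $y_{t+1}$, so Lemma 2(c) gives $|p'(y_{t+1})|\le C_kWs_t^{2k-1}$. One of the first $N$ steps has length at most $\varepsilon_0/N$, which proves the first claim.

The power series (4) can be differentiated in $s$. Its remainder is uniform for $x$ near $y^*$, because the quadrature nodes are bounded. Hence
$$p'(y_{t+1})\sim p(y^*)h_k(y^*)\,s_t^{2k-1}/(2k-1)!.$$
By (2), also $p'(y_{t+1})\sim p(y^*)(1-\Sigma(y^*))\varepsilon_{t+1}$. Since $k\ge2$, these relations give $\varepsilon_{t+1}=o(s_t)$. Thus $s_t\sim\varepsilon_t$, and the limit follows. ∎

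**Example 1.** Take samples $-a,0,a$ with weights $e^{a^2/2},2,e^{a^2/2}$, where $a=1.4$. Then $m(y)=a\tanh(ay/2)-y$, and the only mode is $0$. We have $\Sigma(0)=0.98$ and $h_2(0)=0.98^2$. The MS algorithm asymptotically needs about 114 iterations per decimal digit, and no proper rule of order two does better. The rule $T_3$ satisfies $\varepsilon_{t+1}\approx8\varepsilon_t^3$ near the mode, and $T_5$ reaches the mode in one step.

For odd orders, essentially the same limit applies to rules that know the total weight, provided that they do not overshoot.

**Proposition 1.** *Let $d=1$ and fix $W>0$. Let $\Phi$ be a rule of order $2k-1$ such that $\Phi(p,x)$ lies between $x$ and $y^*(p,x)$ whenever $p$ has total weight $W$. Then (6) holds for all such $p$, with $T_{2k}$ on the left-hand side.*

*Proof:* By Step 2 above, it suffices to exclude $\Phi(p,0)>T_{2k}(0)$ when $n>k$ and $p'(0)>0$. In that case $q_{0,k}'(b)<0$ for some $b\in(0,\Phi(p,0))$. The Appendix constructs a KDE of total weight $W$ that agrees with $p$ to order $2k-1$ at $0$ and has negative derivative at $b$. The rule $\Phi$ overshoots on this KDE, a contradiction. ∎

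**Remark 1.** Knowing $W$ does help at order two. The bound $|p'''|\le W\sup|K'''|$ lets one shorten Newton's step so that it never overshoots and still converges quadratically. Corollary 1 therefore depends on the rule not being given $W$.

### 3.4 Nonexistence in Higher Dimensions

**Theorem 3.** *For $d\ge2$, no rule of finite order is proper.*

*Note.* For the MS update with $d=2$, this is shown by [5, Example 7].

*Proof:* Suppose that $\Phi$ is proper and has order $r\ge1$.

*Step 1: a curved trajectory.* Let $p(y)=\prod_{j=1}^df_j(y^{(j)})$, where $f_j(t)=\sum_{i=-r}^rK(t-i\alpha_j)$ and $\alpha_j>0$. The samples form a grid to which Lemma 3 applies. The local measure of $f_j$ at $t$ has variance $v_j(t)\in(0,r^2\alpha_j^2]$. Choose $\alpha_1<1/r$. Then choose $\alpha_2=\dots=\alpha_d$ and $\beta>0$ so small that $v_1>r^2\alpha_2^2$ on $[0,\beta]$.

By (2), $\log p$ is strictly concave, and its mode is $0$. Let $\Gamma(z)$ denote the trajectory from $z$ together with its limit $0$. Put $x=(\beta,\beta,0,\dots,0)$. The flow $\gamma$ of $m$ from $x$ stays in the plane of the first two coordinates, both of which decrease. By (2), $\ddot\gamma_j=(v_j(\gamma_j)-1)\dot\gamma_j$, so
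$$\frac{d}{d\tau}\log\frac{\dot\gamma_2}{\dot\gamma_1}=v_2(\gamma_2)-v_1(\gamma_1)<0.$$
Hence $\Gamma(x)$ is the graph of a strictly convex function. Each of its points is an extreme point of its convex hull.

*Step 2: equality of convex hulls.* Let $y=\Phi(p,x)$. We claim that
$$\operatorname{conv}\Gamma(x)=\operatorname{conv}\big(\{x\}\cup\Gamma(y)\big).\tag{7}$$
Both sides are compact convex sets containing $x$. If they differ, their support functions differ in some unit direction $u$. Put $\ell(z)=u\cdot(z-x)$. For all $s$ in some open interval of positive numbers, one of $\Gamma(x),\Gamma(y)$ lies in $\{\ell<s\}$ and the other meets $\{\ell>s\}$. Call them the low and the high trajectory. By Sard's theorem, we can choose $s$ so that the high trajectory does not start on $\{\ell=s\}$ and meets it only transversally. Take $p_R$ from Lemma 3, and let $m_R$ and $\bar m_R$ be the MS functions of $p_R$ and $\bar p_R$.

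Let $U\subset\{\ell<s\}$ be a closed ball centered at $0$. The field $m$ points strictly inward on $\partial U$. Also $m_R\to m$ uniformly on $U$ and near the low trajectory. For large $R$, the flow of $m_R$ from the start of the low trajectory therefore enters $U$ and stays there. On $U$, the functions $p_R$ are uniformly bounded.

We next show that the flow of $m_R$ from the start of the high trajectory reaches a fixed compact subset of $\{\ell>s\}$. This is clear if it starts in that half-space. Otherwise let $z_0$ be the first point of the high trajectory on $\{\ell=s\}$, so that $u\cdot m(z_0)>0$. By (5),
$$m_R(z)=(1-\theta)\bar m_R(z)+\theta\,(x+Ru-z),\qquad\theta=\theta_R(z)\in(0,1).$$
On a small ball of radius $\varrho$ around $z_0$, and for all large $R$, the component $u\cdot m_R$ is bounded below by a positive constant, and the component orthogonal to $u$ is uniformly bounded. Thus $\|m_R\|\le L\,u\cdot m_R$ on this ball, with $L\ge1$ independent of $R$.

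By continuous dependence before the crossing, the flow of $m_R$ comes within $\varrho/(4L)$ of $z_0$ for large $R$. It then leaves the ball, after traveling a distance of at least $3\varrho/4$. At the exit point, $\ell\ge s+\varrho/(2L)$, as required.

On that compact set $p_R\to\infty$, and $p_R$ increases along its flow. So for large $R$ this flow does not end in $U$. Hence $y^*(p_R,x)\ne y^*(p_R,y)$, although $\Phi(p_R,x)=y$. This contradicts (3) and proves (7).

*Step 3: the rule stalls.* By (7), every extreme point of $\operatorname{conv}\Gamma(x)$ lies in $\{x\}\cup\Gamma(y)$. So $\Gamma(x)\setminus\{x\}\subset\Gamma(y)$. Since $\Gamma(y)$ is closed, $x\in\Gamma(y)$.

On the other hand, (7) and log-concavity give $y\in\operatorname{conv}\Gamma(x)\subset\{p\ge p(x)\}$. As $p$ increases strictly along $\Gamma(y)$, we get $y=x$. The iteration thus stays at the nonstationary point $x$, a contradiction. ∎

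## 4 ACCELERATION TECHNIQUES

### 4.1 Ascending Steps in General Dimension

The MS update is ascending in every dimension [5, Theorem 3]. This property can be kept under acceleration, because the restriction of a KDE to a line is a one-dimensional KDE of total weight at most $W$.

**Algorithm 1** (one update from $x$, with $m=m(x)$)

1. If $m=0$ or $I-\Sigma(x)$ is not positive definite, return $x+m$.
2. Let $v=(I-\Sigma(x))^{-1}m$, $u=v/\|v\|$, and $f(\tau)=p(x+\tau u)$.
3. Apply $T_3$ to $f$ at $0$. Let $s$ be the step and $q$ the surrogate.
4. If $q(s)\ge p(x)e^{\|m\|^2/2}$, return $x+su$. Otherwise return $x+m$.

**Theorem 4.** *Let $d\ge1$.*

*(a) Every ascending rule $\Phi$ of order two satisfies $\Phi(p,x)\in\mathcal A(x)$. If the samples affinely span $\mathbb R^d$, $y^*$ is a mode, and $\lambda>0$ is the least eigenvalue of $\Sigma(y^*)$, then*
$$\liminf_{x\to y^*}\frac{\|\Phi(p,x)-y^*\|}{\|x-y^*\|}\ge\frac{2\lambda}3.$$

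*(b) Algorithm 1 is an ascending rule of order three. From every initial point, its iterates satisfy $\sum_t\|m(y_t)\|^2<\infty$. It converges at least quadratically from all initial points sufficiently near a mode with negative definite Hessian.*

*Proof:* (a) Suppose that $\Phi(p,x)=x+su\notin\mathcal A(x)$, with $s>0$ and $\|u\|=1$. Then $s>u\cdot m(x)$. Write $\Sigma(x)=\sum_jv_jv_j^\top$, choosing signs so that $u\cdot v_j\ge0$. Let $\xi_j$ be independent mean-zero variables with values in $\{-R,1/R\}$. Each has variance one.

The law of $m(x)+\sum_j\xi_jv_j$ defines, through (1), a KDE $\tilde p$ that agrees with $p$ to order two at $x$. For large $R$, all its samples $\tilde x_i$ satisfy $u\cdot(\tilde x_i-x)<s$. Therefore $u\cdot\nabla\tilde p(x+su)<0$, and $\Phi$ is not ascending. This proves the inclusion.

Now put $\Delta=x-y^*$ and $S=\Sigma(y^*)$, so that $0\preceq S\preceq I$. By (2), $m(x)=(S-I)\Delta+O(\|\Delta\|^2)$. The distance from $y^*$ to $\mathcal A(x)$ is at least $\|\Delta+m/2\|-\|m\|/2$. Up to $O(\|\Delta\|^2)$, this equals
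$$\frac{\|(I+S)\Delta\|-\|(I-S)\Delta\|}2=\frac{2\,\Delta\cdot S\Delta}{\|(I+S)\Delta\|+\|(I-S)\Delta\|}\ge\frac{2\lambda}3\|\Delta\|.$$

(b) The update uses derivatives up to order three, and both possible steps are ascending. Jensen's inequality in (1) gives $p(x+m)\ge p(x)e^{\|m\|^2/2}$. Also $f\ge q$, by Lemma 2(c) or because $f=q$. So the new density is always at least $p(x)e^{\|m\|^2/2}$, and it is at least $q(s)$ whenever $s$ is computed. Since $p$ is bounded, summability follows.

Let $\varepsilon=\|x-y^*\|>0$ be small, where $y^*$ is a mode with negative definite Hessian. The vector $v$ is Newton's step for $m=0$, so $x+v=y^*+O(\varepsilon^2)$. On a fixed neighborhood of $0$, $f''$ is bounded above by a negative constant. The first positive zero of $f'$ is therefore $s^*=\|v\|+O(\varepsilon^2)=O(\varepsilon)$.

We have $0<s\le s^*$, and Lemma 2(c) gives $|f'-q'|\le Ws^3$ on $[0,s]$. Hence $s^*-s=O(\varepsilon^3)$ and $f(s)-q(s)=O(\varepsilon^4)$. It follows that $x+su=y^*+O(\varepsilon^2)$ and $q(s)\ge p(y^*)-O(\varepsilon^4)$. The next iterate lies within $O(\varepsilon)$ of $y^*$ and has density at least $q(s)$. It therefore lies within $O(\varepsilon^2)$ of $y^*$. ∎

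### 4.2 Memory in Place of Higher Derivatives

In one dimension the surrogate can be fitted to past iterates. This needs only the two sums that the MS algorithm already computes.

**Algorithm 2** (window $l\in\{1,2,\dots,\infty\}$; repeat for $t=0,1,\dots$)

1. If $p'(y_t)=0$, remain at $y_t$ from now on.
2. Let $A_t$ list the last $\min(l,t+1)$ iterates, each twice.
3. Set $y_{t+1}=y^*(q_{A_t},y_t)$.

The case $l=1$ is the MS algorithm. A *safe first-order algorithm* is any deterministic algorithm with the following two properties. It chooses each iterate from the previous iterates and the values of $p$ and $p'$ at them. For every KDE and every $y_0$, its iterates lie in the closed segment between $y_0$ and $y^*(p,y_0)$.

**Theorem 5.** *Let $d=1$, let $y_t$ be the iterates of Algorithm 2, and put $y^*=y^*(p,y_0)$ and $\varepsilon_t=|y_t-y^*|$.*

*(a) For every $l$, the iterates converge monotonically to $y^*$. In particular, Algorithm 2 is a safe first-order algorithm.*

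*(b) If $l=2$ and $p''(y^*)<0$, then $\varepsilon_t=O(\theta^{2^t})$ for some $\theta\in(0,1)$.*

*(c) If $l=\infty$, then $y_n=y^*$, and for all $t\ge1$,*
$$|p'(y_t)|\le2W\varepsilon_0\frac{(\varepsilon_0^2/2)^{t-1}}{(t-1)!}.$$

*(d) If $l=\infty$, the iterates $\tilde y_t$ of any safe first-order algorithm started at $y_0$ satisfy $|\tilde y_t-y^*|\ge\varepsilon_t$ for all $t$.*

*Proof:* By symmetry, assume $p'(y_0)>0$.

(a) If $q_{A_t}=p$, then $y_{t+1}=y^*$. Otherwise the argument in Step 1 of Theorem 1 gives $y_t+m(y_t)\le y_{t+1}<y^*$. Convergence follows as it did there.

(b) We may assume $n>2$. Lemma 2(c) gives $|p'(y_{t+1})|\le W\varepsilon_{t-1}^2\varepsilon_t$. Hence $\varepsilon_{t+1}\le C\varepsilon_{t-1}^2\varepsilon_t$ for some $C$ and all large $t$. The numbers $\delta_t=C\varepsilon_t\varepsilon_{t-1}$ tend to zero, and eventually $\delta_{t+1}\le\delta_t^2$. The claim follows from $C\varepsilon_t^2\le\delta_t$.

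(c) Unless the algorithm has already stopped, $y_t$ is computed from a list of length $2t$. For $t=n$ the surrogate is $p$. For $t<n$, apply Lemma 2(c) with $k=t$.

(d) Suppose inductively that $\tilde y_j\le y_j$ for all $j\le t$. If $n\le t+1$, then $\tilde y_{t+1}\le y^*=y_{t+1}$. Otherwise let $A$ be the sorted list of $\tilde y_0,\dots,\tilde y_t$, each taken twice, and let $B=A_t$. Then $a_i\le b_i$ for all $i$.

When run on the KDE $q_A$, the competing algorithm sees the same numbers and produces the same points $\tilde y_0,\dots,\tilde y_{t+1}$. Since it is safe, $q_A'>0$ on $[y_0,\tilde y_{t+1})$, and so $\tilde y_{t+1}\le z_A$. Lemma 2(b) now gives $q_B'>0$ on $(y_t,\tilde y_{t+1})$. Therefore $y_{t+1}\ge\tilde y_{t+1}$. ∎

The bound in (c) does not involve the sample size and needs no nondegeneracy assumption.

## 5 CONCLUSIONS

For one-dimensional Gaussian KDEs with arbitrary positive weights, each order has a fastest proper rule, obtained by climbing a Gauss-quadrature surrogate. The MS algorithm is that rule at orders one and two, which characterizes its step size exactly. One more derivative, or one remembered iterate, gives superlinear convergence at nondegenerate modes with the same clusters. In higher dimensions no rule of finite order is proper, and order three is the threshold for superlinear ascending steps.

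We have not measured running times or studied the numerical conditioning of large surrogates. We also leave open the fastest even-order rules when the total weight is known.

## APPENDIX

*Proof of Lemma 4:* Let $\mu$ and $\nu$ be the local measures at $0$ of $p$ and $q=q_{0,k}$, and put $h=h_k(0)>0$. Consider the map from the $k$ masses and $k$ locations of an atomic measure to its moments of degrees $0,\dots,2k-1$. Its Jacobian at $\nu$ is a confluent Vandermonde matrix, up to nonzero column factors. The map is therefore a local diffeomorphism.

Consequently, for large $R$ and $\eta\in[0,2h]$, there is a positive $k$-atomic measure $\nu_{R,\eta}$ such that
$$\nu_{R,\eta}+\eta R^{-2k}\delta_{-R}\tag{8}$$
has the moments of $\mu$ up to degree $2k-1$. The parameters of $\nu_{R,\eta}$ are continuous in $\eta$ and converge to those of $\nu$, uniformly in $\eta$, as $R\to\infty$.

The moment of degree $2k$ of (8) exceeds that of $\mu$ by $\eta-h+o(1)$. By the intermediate value theorem, some $\eta\in(0,2h)$ makes the two equal. The corresponding KDE agrees with $p$ to order $2k$ at $0$. Its derivative at $b$ is $p(0)K(b)$ times the integral of $(z-b)e^{bz}$ against (8). Since $b>0$, this tends to $q'(b)$. Averaging these KDEs over $2k+1$ distinct large values of $R$ gives $p_1$. ∎

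*Construction for Proposition 1:* By the proof of Lemma 2(c), $q$ has total weight $W-D$ for some $D>0$. Add to $q$ a sample at $-R$ of weight $\eta\in[0,2D]$. Its contributions to the derivatives at $0$ and at $b$ tend to zero as $R\to\infty$, uniformly in $\eta$.

By the same local diffeomorphism, a perturbation of the other $k$ samples and weights restores agreement with $p$ to order $2k-1$ at $0$. This perturbation is continuous in $\eta$ and tends to zero uniformly. The total weight is then $W-D+\eta+o(1)$, which equals $W$ for a suitable $\eta$. The derivative at $b$ tends to $q'(b)<0$. ∎
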